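\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\Qp}{Q_{\mathrm{pure}}}
\newcommand{\Qd}{Q_{\mathrm{disc}}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent\textbf{#1}}

\begin{document}

\title{The Quantum Query Complexity of Every Additive Functional of Discrete Probability Distributions}
\author{Claude}
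\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon entropy, power sums, and many distances are additive functionals $\sum_{i=1}^n f_i(p_i)$ of one or several discrete distributions. In this paper, we determine the quantum query complexity of estimating every such functional: it is the square root of the number of samples needed by the classical plug-in estimator. This holds for arbitrary continuous $f_i$, with purified or discrete query access, up to a constant factor in the error and factors polylogarithmic in the complexity itself. For a single distribution, we also determine the complexity under an oracle preparing $\sum_i\sqrt{p_i}\ket{i}$, which helps only through terms of order $p_i^{1/2}$ and $p_i^{3/2}$. As one special case, estimating Shannon entropy to error $\epsilon$ takes $\tT(\sqrt{n/\epsilon}+1/\epsilon)$ queries in all three models, improving the bound $\tO(\sqrt n/\epsilon)$ that had been claimed to be optimal. Technically, we combine a batched form of amplitude estimation, an adversary bound built from orthogonal polynomials, and a converse theorem for the plug-in estimator.
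\end{abstract}

\section{Introduction}

\noindent\textbf{Motivations.}
Many statistics of discrete distributions are sums with one term for each symbol. Examples are the Shannon entropy $H(\p)=-\sum_ip_i\log p_i$, the power sums $P_\alpha(\p)=\sum_ip_i^\alpha$ behind the R\'enyi and Tsallis entropies, and the total variation distance. Quantum algorithms for them were first developed one problem at a time~\cite{BHH,LW,GL}. Wang, Zhang, and Li~\cite{WZL} proposed a common framework, based on quantum singular value transformation (QSVT) and variable-time amplitude estimation, and set the goal of optimal dependence on all parameters jointly. Their framework has since been refined~\cite{SJ,CGLWW}, but the resulting bounds are known to be tight only in special cases. Even for Shannon entropy, the best algorithm makes $\tO(\sqrt n/\epsilon)$ queries, while lifting the classical lower bound gives $\widetilde\Omega(\sqrt{n/\epsilon}+1/\epsilon)$~\cite{CWZ}.

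When discussing what limits their method, Wang, Zhang, and Li compare it with empirical estimators, which can be suboptimal classically. One might therefore expect the best quantum algorithm to be a quadratically faster version of the best classical estimator. We show that, for additive error, the quantum complexity is governed by the simplest classical estimator instead.

\head{Contributions.}
Fix an integer $k\ge1$. The input is a tuple $\p$ of $k$ distributions on $[n]$, where $n\ge3$, and $p_i=(p_{i,1},\dots,p_{i,k})$ lists the probabilities of symbol $i$. An \emph{additive functional} is a function
\begin{align}
F(\p)=\sum_{i=1}^nf_i(p_i),\qquad f_i\colon[0,1]^k\to\R\text{ continuous}.
\end{align}
The $f_i$ may all be different, and we assume no convexity or differentiability. Let $Q(F,\epsilon)\ge1$ be the number of purified queries (Definition~\ref{def:purified}) needed to estimate $F$ to additive error $\epsilon$ with probability $2/3$ on every input. Define $\Qd$ and $\Qp$ in the same way for discrete and pure-state access (Definitions~\ref{def:disc} and~\ref{def:pure}).

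The \emph{plug-in estimator} draws $N$ samples from each distribution, forms the empirical distributions $\hat\p$, and returns $F(\hat\p)$. Let $N(F,\epsilon)$ be the least $N\ge1$ with $\sup_\p\E(F(\hat\p)-F(\p))^2\le\epsilon^2$.

\begin{theorem}[Main theorem]\label{thm:main}
There is a constant $C$, depending only on $k$, such that for every additive functional $F$ and every $\epsilon>0$,
\begin{align}
Q(F,C\epsilon)=\tO\big(\sqrt{N(F,\epsilon)}\big)\qquad\text{and}\qquad\sqrt{N(F,C\epsilon)}=\tO\big(Q(F,\epsilon)\big).
\end{align}
The same holds for $\Qd$. Here $\tO(X)$ hides only a power of $\log(2X)$, with no further dependence on $F$, $n$, or $\epsilon$.
\end{theorem}

Finding the quantum complexity of an additive functional thus reduces to a classical calculation of bias and variance. Both are also equivalent to an explicit smoothness condition on the $f_i$ (Theorem~\ref{thm:reg}).

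The results of~\cite{WZL} are stated for the pure-state oracle, which is stronger than the purified one. Our second theorem identifies exactly what it adds.

\begin{theorem}\label{thm:pure}
Let $k=1$. Let $R(F,\epsilon)$ be the least integer $T\ge1$ such that $N(F-E,\epsilon)\le T^2$ for some functional
\begin{align}\label{eq:E}
E(\p)=\sum_{i=1}^n\big(b_ip_i^{1/2}+d_ip_i^{3/2}e^{-Tp_i}\big),\qquad\|b\|_2\le\epsilon T,\quad\|d\|_\infty\le\epsilon T^{3/2}.
\end{align}
Then $\Qp(F,C\epsilon)=\tO(R(F,\epsilon))$ and $R(F,C\epsilon)=\tO(\Qp(F,\epsilon))$ for an absolute constant $C$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Functional & Quantum query complexity\\\hline\hline
Shannon entropy & $\tT(\sqrt{n/\epsilon}+1/\epsilon)$\\
Power sum $P_\alpha$, fixed $0<\alpha<1$ & $\tT((n/\epsilon)^{1/(2\alpha)}+n^{1-\alpha}/\epsilon)$\\
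Support coverage $\frac1n\sum_i(1-(1-p_i)^n)$ & $\tT(\sqrt{n/\epsilon}+1/\epsilon)$\\
Total variation distance ($k=2$) & $\tT(\sqrt n/\epsilon)$\\
Jensen--Shannon divergence ($k=2$) & $\tT(\sqrt{n/\epsilon}+1/\epsilon)$\\\hline
\end{tabular}
\vspace{1mm}
\caption{Some special cases, for purified or discrete access (Section~\ref{sec:app}).}
\label{tab:main}
\end{table}

Table~\ref{tab:main} gives examples. Support coverage shows that the plug-in estimator in Theorem~\ref{thm:main} cannot be replaced by the best classical estimator. At $\epsilon=n^{-1/2}$ it can be estimated from $\cO(n)$ samples by counting distinct symbols, yet it needs $\tT(n^{3/4})$ quantum queries.

All our bounds count queries, not gates. They concern additive error without a promise on the input. In particular, they do not determine the complexity of R\'enyi entropy of order $\alpha>1$, which requires a relative approximation of $P_\alpha$.

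\head{Techniques.}
The algorithms in~\cite{GL,WZL,CGLWW} sample a symbol $i$, spend about $D$ queries to resolve $\sqrt{p_i}$ to precision $1/D$, and repeat this $M$ times inside amplitude estimation. We run the $M$ repetitions side by side and let them share their queries. For distinct symbols this lowers the cost from $DM$ to $D\sqrt M$. The parallel arrangement uses the probability-to-phase conversion of Gily\'en, Arunachalam, and Wiebe~\cite{GAW}, in the manner of Oshio, Wada, and Yamamoto~\cite{OWY}. A similar square-root saving is known for estimating many expectation values or amplitudes at once~\cite{Hug,ACGN}.

For the lower bound, we tilt a product distribution on inputs while keeping its low moments fixed, and apply the adversary method~\cite{HLS} with a matrix that fixes all low-degree polynomials. The conclusion is that each $f_i$ is close to a polynomial on every small box. The duality between moment matching and polynomial approximation is classical~\cite{WY}. The recursion that controls high degrees is modeled on the multicollision bound of Liu and Zhandry~\cite{LZ}, and Belovs~\cite{Bel26} uses related transfer operators between input distributions.

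Finally, the expectation of the plug-in estimator is a sum of Bernstein polynomials~\cite{Pan,JVHW}. We need a weighted, multivariate version of the converse theorems of Totik~\cite{Tot} and of Knoop and Zhou~\cite{KZ}. We prove one, with a logarithmic loss, by viewing iterated resampling as a Wright--Fisher process.

\head{Related work.}
We use the three input models considered in~\cite{WZL}; see also Belovs~\cite{Bel19}. Each of the $k$ distributions has its own oracle, and a query is a controlled call to one oracle or its inverse.

\begin{definition}[Pure-state access]\label{def:pure}
The oracle is a unitary $U$ with $U\ket\zero=\sum_i\sqrt{p_i}\ket i$.
\end{definition}
\begin{definition}[Discrete access]\label{def:disc}
The oracle maps $\ket s\ket y$ to $\ket s\ket{y+\sigma_s\bmod n}$, where $\sigma$ is a string of arbitrary length in which symbol $i$ has frequency $p_i$.
\end{definition}
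\begin{definition}[Purified access]\label{def:purified}
The oracle is a unitary $U$ with $U\ket\zero=\sum_i\sqrt{p_i}\ket{\phi_i}\ket i$, for unknown orthonormal states $\ket{\phi_i}$ of arbitrary dimension.
\end{definition}

Either of the first two oracles simulates the third, so $\Qp\le Q$ and $\Qd\le Q$.

The closest general upper bound is the multi-level framework of Chen, Gao, Li, Wang, and Wang~\cite{CGLWW}. It is near-optimal for Tsallis entropy of order above one on large alphabets, and it recovers the $\tO(\sqrt n/\epsilon)$ bound of Shin and Jeong~\cite{SJ} for Shannon entropy. The matching lower bound claimed in~\cite{SJ} conflicts with our algorithm; see Section~\ref{sec:eps}. Orders below one are studied in~\cite{XGL,GXL}, with near-optimal R\'enyi bounds for $\alpha\le1/2$ in~\cite{XGL}, and integer R\'enyi orders in~\cite{Xio}. Parts of Table~\ref{tab:main} therefore overlap with earlier work on individual functionals.

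General lower bounds come from sample-to-query lifting~\cite{TWZ,CWZ}, which gives the square root of the optimal sample complexity. Dual polynomials~\cite{BKT} and the moment-matching theorems of Kayal, Magniez, Sen, and Szab\'o~\cite{KMSS} give bounds of up to $\sqrt n$ for entropy and support size at constant error. As the coverage example shows, the true complexity can be polynomially larger than what lifting gives. We know of no earlier characterization for all additive functionals.

\head{Open questions.}
\begin{itemize}[leftmargin=*]
\item Does Theorem~\ref{thm:main} extend to $\operatorname{Tr}f(\rho)$ for density operators, with the empirical Young diagram in place of $\hat\p$?
\item Our algorithm uses about as many registers as queries. What is the complexity with polylogarithmic space?
\item Are any logarithmic factors necessary in Theorem~\ref{thm:main}?
\end{itemize}

\head{Organization.}
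Section~\ref{sec:prelim} introduces the smoothness condition. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:plug} the analysis of the plug-in estimator. Section~\ref{sec:pure} treats pure-state access, and Section~\ref{sec:app} contains applications.

\head{Notation.}
We write $A\lesssim B$ for $A=\cO(B)$, with constants depending only on $k$, and $A\preceq B$ when a power of $\log(2T)$ is also allowed. The Euclidean norm on $\R^k$ is $|\cdot|$, and $e_1,\dots,e_k$ is the standard basis. Operations such as $x^2$, $\sqrt p$, and $\sin\vt$ act coordinatewise. A function is \emph{even} if it is invariant under changing the sign of any coordinate. Logarithms have base two.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum subroutines}
If a circuit accepts with probability $\sin^2\vt$, where $\vt\in[0,\pi/2]$, amplitude estimation~\cite{BHMT} finds $\vt$ to within $1/T$, with any desired constant success probability, using $\cO(T)$ calls. Given a block-encoding of $\mathsf H/\Lambda$ for a Hermitian $\mathsf H$, one can implement $e^{\ii\mathsf H}$ to error $\xi$ with $\cO(\Lambda+\log(1/\xi))$ calls~\cite{LC,GSLW}. We also use a standard consequence of quantum signal processing.

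\begin{lemma}\label{lem:qsp}
Fix $a\in(0,\pi)$ and a real function $u$ analytic near $[-a,a]$. With $\cO(\log^2(1/\xi))$ controlled calls to a unitary $W$ and its inverse, and otherwise only gates on one ancilla qubit, one can implement a unitary with the following property. On the span of the eigenvectors of $W$ with eigenvalues $e^{\ii y}$, $|y|\le a$, it is $\xi$-close to multiplication by $e^{\ii u(y)}$.
\end{lemma}
\begin{proof}
Multiply $e^{\ii u}$ by a $[0,1]$-valued cutoff of Gevrey class two that equals one on $[-a,a]$. The $m$th Fourier coefficient of the product is $\cO(e^{-c\sqrt{|m|}})$. Truncating and rescaling gives a Laurent polynomial $P$ of degree $\cO(\log^2(1/\xi))$, bounded by one on the unit circle, with $|P(e^{\ii y})-e^{\ii u(y)}|\le\xi^2/8$ for $|y|\le a$. By~\cite{MW}, any such $P(W)$ is the top-left block of a circuit of the stated form with $\cO(\deg P)$ calls.
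\end{proof}

The next lemma reduces the claim about $\Qd$ to the claim about $Q$. It uses the idea of compressed oracles~\cite{Zha}, and its proof is in the Appendix.

\begin{lemma}\label{lem:disc}
$Q(F,2\epsilon)\lesssim\Qd(F,\epsilon)$.
\end{lemma}

\subsection{Regular functionals}
Adding a constant to $F$ changes none of our complexities, so we always assume $f_i(0)=0$. Subtracting the same linear function from every $f_i$ also changes $F$ by a constant. We may thus arrange that $f_1(e_l)=0$ for all $l$, and then call $F$ \emph{normalized}.

Write $p=\sin^2\vt$ with $\vt\in\mathbb T^k=(\R/\pi\mathbb Z)^k$, and let $|\vt|$ be the distance to $0$. Functions of $p\in[0,1]^k$ are identified with even functions on $\mathbb T^k$, and their derivatives are taken in $\vt$. In particular, put $g_i(\vt)=f_i(\sin^2\vt)$. A \emph{weight vector} consists of numbers $q_i>0$ with $\sum_iq_i\le1$. It defines the functions
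\begin{align}
w_i=q_i+\textstyle\sum_lp_l=q_i+|\sin\vt|^2=\Theta(q_i+|\vt|^2).
\end{align}
On every input, $\sum_iw_i(p_i)\le k+1$. Averaging a constant number of weight vectors loses only a constant factor, so we combine them without comment.

\begin{definition}\label{def:reg}
$F$ is \emph{$(T,\epsilon)$-regular} if there are a weight vector and even functions $G_i\in C^2(\mathbb T^k)$ such that, everywhere,
\begin{align}\label{eq:reg}
|g_i-G_i|\le\epsilon w_i,\qquad|\nabla G_i|\le\epsilon T\sqrt{w_i},\qquad\|\nabla^2G_i-\nabla^2G_i(0)\|\le\epsilon T^2w_i.
\end{align}
\end{definition}

\begin{theorem}\label{thm:reg}
Let $T\ge1$. In (b) and (d), let $F$ be normalized.
\begin{enumerate}[label=(\alph*)]
\item If $F$ is $(T,\epsilon)$-regular, then $Q(F,\cO(\epsilon))=\tO(T)$.
\item If $Q(F,\epsilon)\le T$, then $F$ is $(\tO(T),\cO(\epsilon))$-regular.
\item If $F$ is $(T,\epsilon)$-regular, the plug-in estimator has root mean square error $\cO(\epsilon)$ for every $N\ge T^2$.
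\item If $N(F,\epsilon)\le T^2$, then $F$ is $(\tO(T),\cO(\epsilon))$-regular.
\end{enumerate}
\end{theorem}

Parts (d) and (a) give the first half of Theorem~\ref{thm:main}, and parts (b) and (c) give the second. Until Section~\ref{sec:app} we rescale $F$ so that $\epsilon=1$. When convenient, we enlarge $T$ by a constant factor. We first put regular functionals in a normal form.

\begin{lemma}\label{lem:normal}
If $F$ is $(T,1)$-regular, there are $c_i\in\R^k$ with $|c_i|\lesssim T$ and even $C^2$ functions $h_i$ with $h_i(0)=0$ such that
\begin{align}\label{eq:normal}
|g_i-c_i\cdot p-h_i|\lesssim w_i,\qquad|\nabla h_i|\lesssim T\sqrt{w_i},\qquad\|\nabla^2h_i\|\lesssim T^2w_i.
\end{align}
\end{lemma}
\begin{proof}
By evenness, $\nabla G_i(0)=0$ and $\nabla^2G_i(0)$ is diagonal. Let $s^2=\max(q_i,1/T)$. Eq.~\eqref{eq:reg} gives $|\partial_lG_i(se_l)|\lesssim Ts$ and $|\partial_lG_i(se_l)-s\,\partial_l^2G_i(0)|\lesssim T^2s^3$. Hence $|\partial_l^2G_i(0)|\lesssim T^2s^2$. Take $c_{i,l}=\frac12\partial_l^2G_i(0)$ if $q_i\le1/T$ and $c_i=0$ otherwise, and let $h_i=G_i-G_i(0)-c_i\cdot p$. In both cases the Hessian of $c_i\cdot p$ is $\nabla^2G_i(0)+\cO(T^2w_i)$. Also $|G_i(0)|\le q_i$, and Eq.~\eqref{eq:normal} follows.
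\end{proof}

\subsection{Weights and first-order bounds}
All weight vectors in this paper come from the following observation.

\begin{lemma}\label{lem:knap}
Suppose each symbol has a set of \emph{options}, each with a cost $\kappa\ge0$ and a value $v\ge0$. A \emph{selection} takes at most one option for each symbol. Let $c>0$ be a constant. If each single option, and each selection of total cost at most $c$, has value at most $V$, then there is a weight vector such that $v\lesssim V(q_i+\kappa)$ for every option of every symbol $i$.
\end{lemma}
\begin{proof}
Let $V=1$, and consider a selection whose options all satisfy $v>2\kappa/c$. If its cost exceeded $c$, a minimal subselection of cost above $c$ would have value above $2$. This is impossible, since that subselection consists of one option and a selection of cost at most $c$. So the whole selection has value at most $1$. Thus the numbers $q_i'=\sup(v-2\kappa/c)_+$, with the supremum over the options of $i$, sum to at most $1$. Take $q_i=(q_i'+1/n)/2$.
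\end{proof}

\begin{lemma}\label{lem:lip}
Let $F$ be normalized, and suppose that $\Qp(F,1)\le T$ or $N(F,1)\le T^2$. Then
\begin{align}\label{eq:lip}
|F(\p)-F(\p')|\lesssim1+T\|\sqrt\p-\sqrt{\p'}\|_2,
\end{align}
and $|g_i(\vt)-g_i(\vt')|\lesssim1+T|\vt-\vt'|$ for every $i$.
\end{lemma}

The proof is in the Appendix. By this lemma, a single term $f_j(p_j)$ can be estimated to error $\cO(1)$ by amplitude estimation with $\cO(T)$ queries. If $N=N(F,1)$, we may take $T=\sqrt N$, and the plug-in error of this term is $\cO(1)$ by Eq.~\eqref{eq:angle} below. So the hypotheses of Theorem~\ref{thm:reg}(b) and (d) pass, up to constants, to $F-f_1$ and $F-f_2$. If both of these are regular, so is $F$. In proving (b) and (d) we may therefore assume that there is a \emph{slack symbol}, labeled $0$, with $f_0=0$. The other probabilities are then constrained only by $\sum_{i\ne0}p_{i,l}\le1$, and Eq.~\eqref{eq:lip} still holds. The Appendix also proves the following refinement.

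\begin{lemma}\label{lem:first}
If $F$ has a slack symbol and satisfies Eq.~\eqref{eq:lip}, there is a weight vector such that
\begin{align}\label{eq:first}
|g_i|\lesssim Tw_i,\qquad|g_i(\vt)-g_i(\vt')|\lesssim(1+T|\vt-\vt'|)\sqrt{w_i(\vt)+w_i(\vt')}.
\end{align}
\end{lemma}

\section{Main Algorithm}\label{sec:alg}

\subsection{Sharing queries among many symbols}
Consider the oracle of one distribution. Write $U\ket\zero=\sum_i\ket{\psi_i}$, where $\ket{\psi_i}$ is the component with label $i$ and has norm $\sqrt{p_i}$. On a \emph{work register}, which consists of a qubit and a copy of the oracle's space, define
\begin{align}
X_i=\ket1\bra0\otimes\ket{\psi_i}\bra\zero,\qquad\mathsf H_i=X_i+X_i^\dagger.
\end{align}
The state $\ket0\ket\zero$ is a superposition of eigenvectors of $\mathsf H_i$ with eigenvalues $\pm\sqrt{p_i}$. With pure-state access, the eigenvector for $+\sqrt{p_i}$ is the known state $(\ket0\ket\zero+\ket1\ket i)/\sqrt2$.

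\begin{lemma}\label{lem:batch}
Let $i_1,\dots,i_M$ be labels, among which $i$ occurs $m_i$ times, and let $|t_a|\le D$ for $a\in[M]$. If $\sum_im_i^2\le\Lambda^2$, then $\bigotimes_a\exp(\ii t_a\mathsf H_{i_a})$ can be implemented to error $\xi$ with $\cO(D\Lambda+\log(1/\xi))$ queries. The labels and times may be given in superposition.
\end{lemma}
\begin{proof}
Apply $U$ to a scratch register. Controlled on its label $i$, prepare a pointer in the state $m_i^{-1/2}\sum_{a:i_a=i}\ket a$, or in a dummy state if $m_i=0$. Controlled on the pointer $a$, swap the scratch register with the oracle space of work register $a$, and apply a block-encoding of $(t_a/D)\ket1\bra0$ to its qubit. Finally, project the scratch register on $\bra\zero$ and the pointer on $\Lambda^{-1}\sum_a\sqrt{m_{i_a}}\bra a$. The last vector has squared norm $\sum_im_i^2/\Lambda^2\le1$.

This is a one-query block-encoding of $(D\Lambda)^{-1}\sum_at_aX_{i_a}^{(a)}$, where the superscript names the work register. Averaging with its adjoint block-encodes $(2D\Lambda)^{-1}\sum_at_a\mathsf H_{i_a}^{(a)}$. The summands commute, so Hamiltonian simulation gives the claim. Every step is controlled on the labels and times.
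\end{proof}

\subsection{Estimating weighted sums of smooth functions}
In the next proposition, the $a_i$ are functions of the amplitudes $x=\sqrt p$, and their derivatives are taken in $x$.

\begin{proposition}\label{prop:sum}
Let $\pi_i=u_i+v_i\sum_lp_{i,l}$, where $u_i\ge0$ and $v_i\in\{0,1\}$ are known and $\sum_iu_i\lesssim1$. Let $a_i\in C^2(\R^k)$ be known and $2\pi$-periodic in each variable. Suppose that, for known numbers $\lambda_i\gtrsim1$,
\begin{align}\label{eq:sum}
|a_i|\lesssim T,\qquad|\nabla a_i|\lesssim T\lambda_i,\qquad\|\nabla^2a_i\|\lesssim T^2,\qquad\textstyle\sum_i\pi_i^2\lambda_i^2\lesssim1.
\end{align}
Then $\sum_i\pi_ia_i(\sqrt{p_i})$ can be estimated to error $\cO(1)$, with probability $0.99$, using $\tO(T)$ pure-state queries. If the $a_i$ are even, purified queries suffice.
\end{proposition}
\begin{proof}
We split the sum into logarithmically many levels and estimate each one.

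\head{Decomposition.}
Take $T$ to be a power of two. For an integer $D\ge1$, let $(\gamma_t)_{t\in\mathbb Z^k}$ be the unit vector proportional to $\prod_l(D-|t_l|)_+$. The Jackson kernel $J_D(y)=(2\pi)^{-k}|\sum_t\gamma_te^{\ii t\cdot y}|^2$ is an even probability density on $[-\pi,\pi]^k$ with second moment $\cO(D^{-2})$~\cite{DL}. Let $\mathcal K_D$ be convolution with $J_D$, and let $\mathcal K_{1/2}=0$. By Taylor's formula, $|\mathcal K_Da_i-a_i|\lesssim\min(T,T\lambda_i/D,T^2/D^2)$. Put $\varphi_{i,D}=(\mathcal K_{2D}-\mathcal K_{D/2})a_i$. Then
\begin{align}
\sum_{D=1,2,4,\dots,T}\mathcal K_D\varphi_{i,D}=\mathcal K_{2T}\mathcal K_Ta_i=a_i+\cO(1).
\end{align}
Since $\sum_i\pi_i\lesssim1$, it suffices to fix $D$ and estimate $Y=\sum_i\pi_i(\mathcal K_D\varphi_{i,D})(\sqrt{p_i})$ to error $\cO(1/\log T)$. Choose $B_i=\Theta(\min(T,T\lambda_i/D,T^2/D^2))$ with $|\varphi_{i,D}|\le B_i$, and let $\mu_i=\pi_iB_i$. By Eq.~\eqref{eq:sum},
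\begin{align}\label{eq:mu}
\textstyle\sum_i(\mu_i+\mu_i^2)\lesssim T^2/D^2.
\end{align}

\head{Construction and correctness.}
For a sufficiently large $Z=\Theta(T)$, let $\mathcal C$ be the following circuit, implemented unitarily.
\begin{enumerate}
\item Prepare a label that equals $i$ with probability $\mu_i/Z$ and $\bot$ otherwise. This takes $\cO(1)$ queries: draw $i$ from a mixture of the known weights $u_i$ and the input distributions, and keep it with a known probability. We choose $Z$ so that $\bot$ has probability at least $1/2$.
\item Prepare a clock $\sum_t\gamma_t\ket t$ and one work register for each distribution $l$. If the label is $i\ne\bot$, apply $\exp(\ii t_l\mathsf H_{i,l})$ to the $l$th work register, where $\mathsf H_{i,l}$ is $\mathsf H_i$ for distribution $l$. Each work register starts in $\ket0\ket\zero$ for purified access, and in the known eigenvector for pure-state access.
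\item Apply the measurement $(I\pm\Phi_i)/2$ to the clock and accept on $+$. Here $\Phi_\bot=0$ and
\[
\Phi_i=\frac1{(2\pi)^kB_i}\int_{[-\pi,\pi]^k}\varphi_{i,D}(y)\ket{\omega_y}\bra{\omega_y}\,dy,\qquad\ket{\omega_y}=\sum_{\|t\|_\infty<D}e^{\ii t\cdot y}\ket t.
\]
\end{enumerate}
Since $(2\pi)^{-k}\int\ket{\omega_y}\bra{\omega_y}\,dy=I$, we have $\|\Phi_i\|\le1$. Given the label $i$, the clock after Step 2 is a mixture of states $\sum_t\gamma_te^{\ii t\cdot x}\ket t$ with $x_l=\pm\sqrt{p_{i,l}}$. In such a state $\Phi_i$ has expectation $(\mathcal K_D\varphi_{i,D})(x)/B_i$. The signs are irrelevant for even $a_i$, and they are all positive for pure-state access. Hence $\mathcal C$ accepts with probability
\begin{align}
p_{\mathrm{succ}}=\frac12+\frac Y{2Z}\in\Big[\frac14,\frac34\Big].
\end{align}

Let $\Pi$ be the accepting projector, and let $\mathcal V$ be the span of $\Pi\mathcal C\ket\zero$ and $(I-\Pi)\mathcal C\ket\zero$. The Grover iterate of $\mathcal C$ preserves $\mathcal C^\dagger\mathcal V\ni\ket\zero$ and has eigenphases $\pm2\arcsin\sqrt{p_{\mathrm{succ}}}\in[-2\pi/3,2\pi/3]$ there. Let $M=\lceil Z\log T\rceil$. Lemma~\ref{lem:qsp} with $u(y)=\sin^2(y/2)$ gives a circuit that maps $\ket\zero$ to $e^{\ii p_{\mathrm{succ}}}\ket\zero$ up to error $1/(100M)$, using $r=\cO(\log^2M)$ controlled calls to $\mathcal C^{\pm1}$.

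Now perform phase estimation on $M$ separate copies of this circuit. That is, prepare a uniform superposition of $m\in\{0,\dots,M-1\}$, run the $a$th copy if $a\le m$, and measure $m$ in the Fourier basis. With probability at least $3/4$ this gives $p_{\mathrm{succ}}$ to error $\cO(1/M)$, and hence $Y$ to error $\cO(1/\log T)$.

\head{Complexity.}
Run the copies in lockstep. All instances of Step 1 together cost $\cO(Mr)=\tO(T)$ queries. In each of the $r$ rounds, use Lemma~\ref{lem:batch} once per distribution to carry out the evolutions in Step 2 for all \emph{active} copies, meaning those whose controls are on. Do nothing if the multiplicities $m_i$ of their labels violate $\sum_im_i^2\le\Lambda^2$.

To choose $\Lambda$, consider the ideal computation. Every unit vector in $\mathcal V$ has the form $\zeta\Pi\mathcal C\ket\zero+\zeta'(I-\Pi)\mathcal C\ket\zero$ with $|\zeta|,|\zeta'|\le2$. Step 3 and $\Pi$ commute with measuring the label. So at Step 2 of any round, a copy is active with label $i$ with probability at most $4\mu_i/Z$. For fixed $m$ the copies are in a product state. Eq.~\eqref{eq:mu} therefore gives
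\[
\E\sum_im_i^2\le\sum_i\big(4M\mu_i/Z+(4M\mu_i/Z)^2\big)\preceq T^2/D^2.
\]
By Markov's inequality there is $\Lambda\preceq T/D$ for which the violating component has norm at most $1/(400r)$ in every round. With $\xi=1/(200kr)$, the total change in the final state is at most $1/100$. The cost is $\cO(r(D\Lambda+\log r))=\tO(T)$. Taking the median of $\cO(\log T)$ runs at each level completes the proof.
\end{proof}

\subsection{Estimating regular functionals}
\begin{proof}[Proof of Theorem~\ref{thm:reg}(a)]
By Lemma~\ref{lem:normal}, $F=\sum_ic_i\cdot p_i+\sum_ih_i(p_i)+\cO(1)$. The first sum consists of $k$ expectations of variables bounded by $\cO(T)$, so amplitude estimation finds it to error $\cO(1)$ with $\cO(T)$ queries.

For the second sum, take $T$ to be a large enough integer and draw $T$ samples from each distribution. At most $8k$ symbols have some $\hat p_{i,l}>1/8$. For these, estimate the angles to within $1/T$, which determines $h_i$ to error $\cO(1)$. With probability $0.99$, all other symbols have $p_i\in[0,1/4]^k$.

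Replace $q_i$ by $q_i+\sum_l\hat p_{i,l}$. This preserves Eq.~\eqref{eq:normal} and $\sum_iq_i\lesssim1$. Put $\lambda_i=(q_i+1/T)^{-1/2}$. The binomial distribution satisfies $\E(\hat p_{i,l}+1/T)^{-1}\le1/p_{i,l}$. So, with probability $0.99$,
\begin{align}\label{eq:sample}
\sum_{i,l}\frac{p_{i,l}^2}{\hat p_{i,l}+1/T}\lesssim1,
\end{align}
and then $\sum_iw_i(p_i)^2\lambda_i^2\lesssim1$.

Since $h_i$ and $\nabla h_i$ vanish at $0$, Eq.~\eqref{eq:normal} gives $|\nabla h_i|\lesssim\min(Tw_i^{1/2},T^2w_i^{3/2})$ and $|h_i|\lesssim\min(Tw_i,T^2w_i^2)$. Also $|\nabla w_i|\lesssim\sqrt{w_i}$ and $\|\nabla^2w_i\|\lesssim1$. The quotient rule yields
\[
|h_i/w_i|\lesssim T,\qquad|\nabla(h_i/w_i)|\lesssim\min(Tw_i^{-1/2},T^2w_i^{1/2})\lesssim T\lambda_i,\qquad\|\nabla^2(h_i/w_i)\|\lesssim T^2.
\]
Let $a_i(x)$ be $(h_i/w_i)(\arcsin x)$ times a fixed even smooth cutoff that equals one on $[-\frac12,\frac12]^k$ and vanishes outside $[-\frac34,\frac34]^k$, extended periodically. It satisfies the same bounds. Proposition~\ref{prop:sum}, with $\pi_i=w_i(p_i)$ for the remaining symbols, estimates their contribution.
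\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{Local approximation by polynomials}
Let $c_0=10^{-5}$. In this subsection $x$ denotes a vector of signed amplitudes.

\begin{lemma}\label{lem:local}
Suppose $F$ has a slack symbol and can be estimated to error $\cO(1)$ with $Q$ purified queries. There are $T=\tO(Q)$ with $T\ge Q$, an integer $K=\cO(\log\log T)$, and a weight vector with the following property. For every $i$, every $\delta\in[1/T,1]$, and every box $I\subseteq\{x\in\R^k:|x|^2\le c_0\}$ with sides at most $2\delta$, some polynomial $P$ of total degree at most $2K$ satisfies
\begin{align}\label{eq:local}
|f_i(x^2)-P(x)|\lesssim(T\delta)^2(q_i+|x|^2)\qquad\text{for all }x\in I.
\end{align}
For pure-state queries, the same holds for boxes contained in $[0,\infty)^k$.
\end{lemma}
\begin{proof}
We first replace the oracle by one that is linear in the amplitudes.

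\head{A linear oracle.}
Multiplying $F$ by a small constant and taking medians, we may assume error $10^{-3}$ and failure probability $10^{-6}$. Compute the estimate, apply it as a phase, and uncompute. This prepares $e^{\ii F}\ket\zero$ to within $0.003$.

For real $x=(x_{i,l})_{i\ne0,\,l\in[k]}$, define
\[
L(x)=\sum_{i,l}x_{i,l}(A_{i,l}-A_{i,l}^\dagger),\qquad A_{i,l}=\ket l\bra l\otimes\ket i\bra0.
\]
The $l$th block of $e^{L(x)}$ rotates $\ket0$ toward $\sum_ix_{i,l}\ket i$ by the angle $\rho_l=(\sum_ix_{i,l}^2)^{1/2}$. If $\|x\|_2\le1/2$, Lemma~\ref{lem:qsp} with $u=\arcsin$ turns it into a unitary taking $\ket0$ to $(1-\rho_l^2)^{1/2}\ket0+\sum_ix_{i,l}\ket i$. For $x\ge0$ this is a pure-state oracle for $\p=x^2$. For any signs, copying the label makes it a purified oracle. Controls are handled by an extra block $l=0$, and $e^{-L}$ is $e^L$ conjugated by the reflection about $\ket0$.

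We obtain states $\Psi_t(x)$ that evolve by $\dot\Psi_t=L(x)\Psi_t$ for a total time $T=\tO(Q)$, interrupted by unitaries independent of $x$, such that
\begin{align}\label{eq:phase}
\|\Psi_T(x)-e^{\ii F(x^2)}\ket\zero\|\le0.01\qquad\text{if }\|x\|_2\le1/2.
\end{align}
In the pure-state case this requires $x\ge0$. Padding makes $T$ larger than $Q$ and than any given constant, and Lemma~\ref{lem:first} holds with this $T$. Set $K=1+\lceil\log\log T\rceil$.

\head{Hard inputs.}
An option for symbol $i$ consists of $\delta$ and $I$ as in the statement, a finitely supported probability measure $\nu$ on $I$, and a function $s\colon I\to[-1,1]$ such that $\int sP\,d\nu=0$ whenever $\deg P\le2K$. We choose the sign of $s$ so that $\theta=\int s(x)f_i(x^2)\,d\nu\ge0$. The cost is $\kappa=\int|x|^2d\nu\le c_0$, and the value is $\theta/(T\delta)^2$. We claim that every selection with $\sum_i\kappa_i\le c_0$ satisfies
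\begin{align}\label{eq:claim}
S:=\sum_i\frac{\theta_i}{(T\delta_i)^2}\lesssim1.
\end{align}
Given the claim, Lemma~\ref{lem:knap} yields $\theta\lesssim(T\delta)^2\int(q_i+|x|^2)\,d\nu$ for every option. By duality for best approximation from a finite-dimensional subspace of $C(I)$, the least possible value of $\max_I|f_i(x^2)-P(x)|/(q_i+|x|^2)$ is the supremum of $\theta/\int(q_i+|x|^2)\,d\nu$ over such $(\nu,s)$. This gives Eq.~\eqref{eq:local}.

To prove the claim, assume $S\ge1$, set $x_i=0$ for unselected symbols, and put
\[
\beta=\frac1{2S},\qquad\eta_i=\frac\beta{(T\delta_i)^2}\le\frac12,\qquad\nu_i'=(1+\eta_is_i)\nu_i.
\]
Then $\nu_i'$ is a probability measure with the same moments as $\nu_i$ up to degree $2K$, and $\sum_i\eta_i\theta_i=1/2$. We regard $\Psi_t$ as a vector-valued element of $\bigotimes_iL^2(\nu_i)$. Primes denote the corresponding objects for the measures $\nu_i'$.

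\head{The adversary matrix.}
Fix $i$ and drop it from the notation. Let $\Pi_j$ project $L^2(\nu)$ onto the polynomials of degree at most $j$, and let $\Pi_j^\perp=I-\Pi_j$. Let $J\colon L^2(\nu)\to L^2(\nu')$ be the identity on functions. Its norm is at most $\sqrt{1+\eta}$, and it is isometric on polynomials of degree at most $K$. Define
\begin{align}
V=J\Pi_K+(1+\eta)^{-1/2}\,\Pi_K'^\perp J\Pi_K^\perp.
\end{align}
The two terms have orthogonal domains and orthogonal ranges, so $\|V\|\le1$. Both $V$ and $V^\dagger$ fix every polynomial of degree at most $K$. If $u=\Pi_Ku$ and $v=\Pi_K^\perp v$, then $\langle u,Jv\rangle'=\eta\langle u,sv\rangle$. Thus $\|\Pi_K'J\Pi_K^\perp\|\le\eta$, and $\|J-V\|\le2\eta$.

Let $C_l=Vx_l-x_lV$, where $x_l$ acts by multiplication. Since $J$ commutes with $x_l$, and $x_l$ is within $\delta$ of a constant, $\|C_l\|\le4\eta\delta$. Both $C_l$ and $C_l^\dagger$ annihilate polynomials of degree below $K$, so
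\begin{align}\label{eq:comm}
C_l=\Pi_{K-1}'^\perp C_l\Pi_{K-1}^\perp.
\end{align}

\head{High degrees grow slowly.}
Put
\[
\ell_i=\int_0^T\sum_l\big(\|A_{i,l}^\dagger\Psi_t\|+\|A_{i,l}^\dagger\Psi_t'\|\big)dt,\qquad\sigma_{i,j}=\sup_t\max\big(\|\Pi_{i,j}^\perp\Psi_t\|,\|\Pi_{i,j}'^\perp\Psi_t'\|\big).
\]
Because $\sum_{i,l}A_{i,l}A_{i,l}^\dagger\le I$, Cauchy--Schwarz gives $\sum_i\ell_i^2\le4kT^2$. Setting $x_i$ to zero changes $\Psi_t(x)$ by at most $T|x_i|$, so $\sigma_{i,0}\le T\sqrt{2\kappa_i}$.

For $j\ge1$, the commutator $[\Pi_{i,j}^\perp,x_{i,l}]$ is anti-Hermitian, has norm at most $2\delta_i$, and annihilates polynomials of degree below $j$. Consequently,
\[
\frac d{dt}\|\Pi_{i,j}^\perp\Psi_t\|^2=\langle\Psi_t,[\Pi_{i,j}^\perp,L]\Psi_t\rangle\le4\delta_i\sigma_{i,j-1}\sum_l\|A_{i,l}^\dagger\Psi_t\|,
\]
and likewise with primes. These norms start at zero and are unaffected by the input-independent unitaries. Hence $\sigma_{i,j}^2\le4\delta_i\ell_i\sigma_{i,j-1}$. With $\tau=2^{1-K}$ we have $\delta_i^{-\tau}\le T^\tau\le2$, and iteration gives
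\begin{align}\label{eq:sigma}
\sigma_{i,K-1}\le(4\delta_i\ell_i)^{1-\tau}(T\sqrt{2\kappa_i})^\tau\lesssim\delta_i(\ell_i+T\sqrt{\kappa_i}).
\end{align}

\head{Progress.}
Let $\Gamma=\bigotimes_iV_i$ and $W_t=\langle\Psi_t',\Gamma\Psi_t\rangle$. Then $W_0=1$, the input-independent unitaries preserve $W_t$, and $\dot W_t=\langle\Psi_t',(\Gamma L-L\Gamma)\Psi_t\rangle$. The $(i,l)$ term of $\Gamma L-L\Gamma$ is $C_{i,l}\otimes(A_{i,l}-A_{i,l}^\dagger)$, tensored with a contraction on the other symbols. By Eq.~\eqref{eq:comm}, it contributes at most $4\eta_i\delta_i\sigma_{i,K-1}(\|A_{i,l}^\dagger\Psi_t\|+\|A_{i,l}^\dagger\Psi_t'\|)$ in absolute value. Using Eq.~\eqref{eq:sigma},
\begin{align}\label{eq:progress}
|W_T-1|\le4\sum_i\eta_i\delta_i\ell_i\sigma_{i,K-1}\lesssim\frac\beta{T^2}\sum_i\ell_i(\ell_i+T\sqrt{\kappa_i})\lesssim\beta.
\end{align}

\head{Final value.}
Under either product measure, $\Pr(\|x\|_2>1/2)\le6c_0$. So Eq.~\eqref{eq:phase} holds in both $L^2$ norms with error $0.02$. As $F$ is additive and $\|\Gamma\|\le1$,
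\begin{align}\label{eq:final}
\Big|W_T-\prod_iz_i\Big|\le0.04,\qquad z_i=\langle e^{\ii f_i(x^2)},V_ie^{\ii f_i(x^2)}\rangle'.
\end{align}
Let $v_i$ be the variance of $f_i(x^2)$ under $\nu_i$. By Eq.~\eqref{eq:first}, $v_i\lesssim(T\delta_i)^2(q_i+\kappa_i)$, so $\sum_i\eta_iv_i\lesssim\beta$. Subtracting the mean from $f_i$ does not change $z_i$. After doing so, write $e^{\ii f_i}=1+u$. Then $\|u\|^2\le v_i$ and $|u-\ii f_i|\le f_i^2/2$. Since $(J_i-V_i)1=0$ and $V_i^\dagger1=1$,
\[
z_i=1-\langle1+u,(J_i-V_i)u\rangle'=1-\eta_i\int s_iu\,d\nu_i+\cO(\eta_iv_i)=1-\ii\eta_i\theta_i+\cO(\eta_iv_i).
\]
Thus $\sum_i(z_i-1)=-\ii/2+\cO(\beta)$ and $\sum_i|z_i-1|\le1/2+\cO(\beta)$. Expanding the product,
\[
\Big|\prod_iz_i-1\Big|\ge\tfrac12-\big(e^{1/2}-\tfrac32\big)-\cO(\beta)\ge0.35-\cO(\beta).
\]
Together with Eqs.~\eqref{eq:progress} and~\eqref{eq:final}, this forces $\beta\gtrsim1$, which is Eq.~\eqref{eq:claim}.
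\end{proof}

\subsection{From local polynomials to regularity}\label{sec:glue}
\begin{proof}[Proof of Theorem~\ref{thm:reg}(b)]
Assume a slack symbol, take $T$ from Lemma~\ref{lem:local}, and fix a symbol, dropping its index. Consider the scales $\delta=\pi/8,\pi/16,\dots,\delta_*$, where $1/T\le\delta_*<2/T$. At scale $\delta$, let $z$ range over the grid $\delta\mathbb Z^k$ in $\mathbb T^k$, and let $I_z$ be the cube of half-width $2\delta$ centered at $z$. Note that $w+\delta^2$ varies by only a constant factor on $I_z$.

If $|\sin\vt|^2\le c_0$ throughout $I_z$, let $P_z=P(\sin\vt)$ with $P$ from Lemma~\ref{lem:local}. Otherwise let $P_z$ be the constant $g(z)$. In the second case $w+\delta^2\gtrsim1$ on $I_z$, and $|g-P_z|\lesssim T\delta$ by Eq.~\eqref{eq:first}. In both cases
\begin{align}\label{eq:Pz}
|g-P_z|\lesssim(T\delta)^2(w+\delta^2)\qquad\text{on }I_z.
\end{align}
At the finest scale we have the stronger bound $|g-P_z|\lesssim w$, by Eq.~\eqref{eq:local} in the first case and by $w\gtrsim1$ in the second.

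Take a smooth nonnegative partition of unity $(\chi_z)$, with $\chi_z$ supported in the cube of half-width $\delta$ around $z$ and with $m$th derivatives $\cO(\delta^{-m})$. Put
\[
G^\delta=\sum_z\chi_zP_z,\qquad\Delta^\delta=G^\delta-G^{2\delta},\qquad G=G^{\delta_*}=\sum_\delta\Delta^\delta,
\]
where $G^{\pi/4}=0$. Then $|g-G|\lesssim w$. We claim that
\begin{align}
\|\nabla^m\Delta^\delta\|&\preceq T^2\delta^{2-m}(w+\delta^2)&&(m\le4),\label{eq:D1}\\
\|\nabla^mG\|&\preceq T^m\sqrt{w+T^{-2}}&&(m=1,2).\label{eq:D2}
\end{align}
For $\delta=\pi/8$ all $P_z$ are constants of size $\cO(T)$, so Eq.~\eqref{eq:D1} is clear. Otherwise $\Delta^\delta=\sum_{z,z'}\chi_z\chi_{z'}(P_z-P_{z'})$, with $z'$ in the coarser grid. If $\vt$ lies in both supports, the cube of half-width $\delta$ around $\vt$ lies in $I_z\cap I_{z'}$, and Eq.~\eqref{eq:Pz} bounds $P_z-P_{z'}$ there. This difference is either constant or a polynomial of degree at most $2K$ in $\sin\vt$, on a region where $\vt$ is small. By Markov's inequality for polynomials~\cite{DL}, each derivative costs a factor $\cO(K^2/\delta)$. This proves Eq.~\eqref{eq:D1}. Eq.~\eqref{eq:D2} follows in the same way from $G-g(\vt_0)=\sum_z\chi_z(P_z-g(\vt_0))$, since Eq.~\eqref{eq:first} gives $|P_z-g(\vt_0)|\lesssim\sqrt{w+T^{-2}}$ on every finest cube containing $\vt_0$.

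Average each $G^\delta$ over all sign changes. This makes it even and preserves the bounds. Where $w\ge T^{-2}$, Eq.~\eqref{eq:D2} gives $|\nabla G|\preceq T\sqrt w$. Where $w<T^{-2}$, the same bound follows from $\nabla G(0)=0$ and $\|\nabla^2G\|\preceq T$.

It remains to bound $\nabla^2\Delta^\delta(\vt)-\nabla^2\Delta^\delta(0)$. If $\delta\le|\vt|$, Eq.~\eqref{eq:D1} with $m=2$ bounds both terms by $\preceq T^2w(\vt)$. If $\delta>|\vt|$, use $\nabla^3\Delta^\delta(0)=0$ and $m=4$ to get the bound $\preceq|\vt|^2T^2\delta^{-2}(w+\delta^2)\lesssim T^2w$. Summing over the $\cO(\log T)$ scales completes the proof.
\end{proof}

\section{The Plug-in Estimator}\label{sec:plug}
Let $\vt_i,\hat\vt_i\in[0,\pi/2]^k$ be the angles of $p_i$ and $\hat p_i$. The relative entropy, in nats, between Bernoulli distributions whose angles differ by $t$ is at least $-2\ln\cos t\ge t^2$. The Chernoff bound thus gives $\Pr(|\hat\vt_{i,l}-\vt_{i,l}|\ge t)\le2e^{-Nt^2}$. It follows that
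\begin{align}\label{eq:angle}
\E|\hat\vt_i-\vt_i|^4\lesssim N^{-2},\qquad\E\big[\hat p_{i,l}|\hat\vt_i-\vt_i|^4\big]\lesssim p_{i,l}N^{-2}.
\end{align}
For the second bound, condition on the first sample from distribution $l$ being $i$, and note that changing one sample moves an angle by $\cO(N^{-1/2})$.

\subsection{Upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:reg}(c)]
Use Lemma~\ref{lem:normal}. By continuity we may assume $0<p_{i,l}<1$. Put $\beta_{i,l}=\partial_lh_i(\vt_i)/\sin2\vt_{i,l}$. By evenness and periodicity, $\partial_lh_i$ vanishes when the $l$th angle is $0$ or $\pi/2$. Integrating from the nearer of these gives $|\beta_{i,l}|\lesssim T^2w_i(p_i)$.

The function $h_i-\beta_i\cdot p$ has zero gradient at $\vt_i$. On the segment from $\vt_i$ to $\hat\vt_i$ its Hessian is $\cO(T^2\bar w_i)$, where $\bar w_i=w_i(p_i)+w_i(\hat p_i)$. Therefore
\[
F(\hat\p)-F(\p)=\sum_i(c_i+\beta_i)\cdot(\hat p_i-p_i)+\cO\Big(1+T^2\sum_i\bar w_i|\hat\vt_i-\vt_i|^2\Big).
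\]
Since $\sum_i\bar w_i\lesssim1$, Cauchy--Schwarz and Eq.~\eqref{eq:angle} bound the mean square of the error term by $\cO(1+T^4/N^2)$. A variable taking the value $y_i$ with probability $r_i$ has variance $\sum_{i<j}r_ir_j(y_i-y_j)^2\le2\sum_ir_i(1-r_i)y_i^2$. Also $4p_{i,l}(1-p_{i,l})\beta_{i,l}^2=(\partial_lh_i(\vt_i))^2\lesssim T^2w_i(p_i)$ and $|c_i|\lesssim T$. So the linear term has mean zero and variance $\cO(T^2/N)$.
\end{proof}

\subsection{Converse}
Let $\mathsf Bf(p)=\E f(\hat p)$ be the Bernstein operator on $[0,1]^k$, where the $N\hat p_l$ are independent binomial variables with parameters $(N,p_l)$.

\begin{lemma}\label{lem:WF}
Let $w=q+\sum_lp_l$ with $q>0$. If $|r|\le w$ and $1\le m\le N$, then $\|\nabla^2\mathsf B^mr-\nabla^2\mathsf B^mr(0)\|\lesssim(N/m)w$.
\end{lemma}
\begin{proof}
For each $l$, consider $m$ generations of $N$ individuals. Those in the first generation are marked independently with probability $p_l$. Every later individual copies a uniformly random parent in the previous generation. If $Z_l$ is the marked fraction of the last generation, then $\mathsf B^mr(p)=\E r(Z)$.

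Condition on all choices of parents, whose distribution does not depend on $p$. Let $M_l$ be the number of first-generation individuals with a descendant in the last generation, and let $M=\sum_lM_l$. Then $Z_l=\sum_{j\le M_l}\omega_{l,j}\xi_{l,j}$ is a convex combination of independent Bernoulli variables with mean $p_l$. Write $r=\rho w$ with $|\rho|\le1$. The conditional expectation of $r(Z)$ is
\begin{align}\label{eq:WF}
q\,a_0+\sum_lp_la_l,\qquad a_0=\E\rho(Z),\quad a_l=\sum_j\omega_{l,j}\E[\rho(Z)\mid\xi_{l,j}=1].
\end{align}
Each $a\in\{a_0,\dots,a_k\}$ is the expectation of a function of the $\xi_{l,j}$ that is bounded by one. Hence $a=\bra\Omega A\ket\Omega$, where $A$ is a fixed matrix with $\|A\|\le1$ and $\ket\Omega=\bigotimes_l(\cos\vt_l\ket0+\sin\vt_l\ket1)^{\otimes M_l}$. The first and second partial derivatives of $\ket\Omega$ have norms at most $\sqrt M$ and $2M$, so $\|\nabla^2a\|\lesssim M$. As $a$ is even, also $|\nabla a|\lesssim M|\vt|$ and $|a-a(0)|\lesssim M|\vt|^2$. By the product rule, the Hessian of Eq.~\eqref{eq:WF} differs from its value at $0$ by $\cO(Mw)$.

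Finally, $u$ individuals have on average $N(1-(1-1/N)^u)\le u-u(u-1)/(3N)$ distinct parents. So if the expected number of ancestors in some generation is $1+v$, Jensen's inequality bounds it by $1+v-v^2/(3N)$ one generation earlier. Each step thus increases $1/v$ by at least $1/(3N)$. Starting from $v=N-1$, we get $\E M_l\le1+3N/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}(d)]
Let $N=N(F,1)$ and pass to a functional with a slack symbol. Take $G_i=\mathsf Bf_i$ and $r_i=f_i-G_i$. The bias bound says that $|\sum_ir_i(p_i)|\lesssim1$ on every input. Since $r_i(0)=0$, we can discard the terms of either sign by moving their mass to the slack symbol. So $\sum_i|r_i(p_i)|\lesssim1$, and Lemma~\ref{lem:knap} with cost $\sum_lp_{i,l}$ gives $|r_i|\lesssim w_i$.

The estimator has variance $\cO(1)$, and the Fisher information of the samples along a path of inputs is $4N\|\frac d{dt}\sqrt\p\|_2^2$. By the Cram\'er--Rao inequality, its mean $\sum_iG_i$ is $\cO(\sqrt N)$-Lipschitz in $\sqrt\p$. Hence $\sum_i|\nabla G_i(\vt_i)|^2\lesssim N$ whenever the non-slack mass is at most $1/2$ or lies on a single symbol. Lemma~\ref{lem:knap} gives $|\nabla G_i|^2\lesssim Nw_i$.

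Lastly, $G_i=\sum_{m=1}^{N-1}\mathsf B^mr_i+\mathsf B^Nf_i$, and $|f_i|\lesssim\sqrt Nw_i$ by Lemma~\ref{lem:first}. Applying Lemma~\ref{lem:WF} to each term gives $\|\nabla^2G_i-\nabla^2G_i(0)\|\lesssim N\log(2N)\,w_i$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:reg} and~\ref{thm:main}.

\section{Pure-State Access}\label{sec:pure}
We now prove Theorem~\ref{thm:pure}. Here $k=1$, and again $\epsilon=1$.

\subsection{Upper bound}
Let $T=R(F,1)$, with $E$ as in Eq.~\eqref{eq:E}. Theorem~\ref{thm:main} handles $F-E$. The sum $\sum_ib_i\sqrt{p_i}$ is $\|b\|_2$ times the overlap of $U\ket\zero$ with a known state, so amplitude estimation on a Hadamard test finds it with $\cO(T)$ queries. For the remaining sum, draw $T$ samples, let $\lambda_i=(\hat p_i+1/T)^{-1/2}$, and put
\[
(\pi_i,a_i(x))=\begin{cases}(p_i,\ d_ixe^{-Tx^2})&\text{if }\hat p_i=0,\\(\hat p_i,\ d_ix^3e^{-Tx^2}/\hat p_i)&\text{if }\hat p_i\ge1/T.\end{cases}
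\]
Cut the $a_i$ off smoothly outside $[-1,1]$ and extend them periodically. The $m$th derivative of $x^je^{-Tx^2}$ is $\cO(T^{(m-j)/2})$. Together with Eq.~\eqref{eq:sample}, this verifies Eq.~\eqref{eq:sum}. Proposition~\ref{prop:sum} now gives error $\cO(1)$ with $\tO(T)$ queries. \qed

\subsection{Lower bound}
As before, normalize $F$, pass to a slack symbol, take $T=\tO(\Qp(F,1))$ from Lemma~\ref{lem:local}, and fix a symbol. Repeat the construction of Section~\ref{sec:glue} on the interval $[0,\pi]$, intersecting every cube with this interval so that only nonnegative amplitudes occur. Symmetrize under $\vt\mapsto\pi-\vt$. We again obtain $|g-G|\lesssim w$ and Eqs.~\eqref{eq:D1} and~\eqref{eq:D2}, but the odd derivatives at $0$ need not vanish. Define
\[
b=G'(0),\qquad d=\frac16\sum_{\delta\ge\sqrt q}(\Delta^\delta)'''(0).
\]
We claim that, on $[0,\pi/2]$,
\begin{align}\label{eq:oneside}
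|b|\preceq T\sqrt q,\qquad|G'|\preceq T\sqrt w,\qquad|G''(\vt)-G''(0)-6d\vt|\preceq T^2w.
\end{align}
If $q\ge T^{-2}$, the first bound is Eq.~\eqref{eq:D2}. Otherwise, on $[0,\sqrt q]$ we have $|G|\lesssim Tq$ by Eq.~\eqref{eq:first} and $|G''|\preceq T$ by Eq.~\eqref{eq:D2}, so Taylor's formula gives it. The second bound is Eq.~\eqref{eq:D2} where $w\ge T^{-2}$, and follows from $|G'-b|\preceq T\vt$ elsewhere. For the third, apply Eq.~\eqref{eq:D1} to each scale. Use $m=2$ if $\delta<\sqrt q$, use $m=2,3$ if $\sqrt q\le\delta\le\vt$, and use Taylor's formula with $m=4$ for the remaining scales.

Let $s=\max(\sqrt q,T^{-1/2})$. By Eq.~\eqref{eq:oneside}, the quadratic $b+G''(0)\vt+3d\vt^2$ is $\preceq T^2s^3$ in absolute value on $[0,s]$. Hence $|d|\preceq T^2s$. If $q>1/T$, then $|d|\vt\preceq T^2w$, and we may reset $d=0$ without affecting Eq.~\eqref{eq:oneside}. In either case $|d|\preceq T^{3/2}$.

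Enlarge $T$ by a polylogarithmic factor to an integer for which this bound and Eq.~\eqref{eq:oneside} hold with $\le$ in place of $\preceq$. Put $e(\vt)=b\sin\vt+d\sin^3\vt\,\exp(-T\sin^2\vt)$. Then $e'(0)=b$ and $e''(0)=0$, and on $[0,\pi/2]$,
\[
|e'|\lesssim T\sqrt w,\qquad|e''-6d\vt|\lesssim|b|\vt+|d|\vt\min(1,T\vt^2)\lesssim T^2w.
\]
The function $G-e$ has zero derivative at $0$ and is symmetric about $\pi/2$. So it defines an even $C^2$ function on $\mathbb T$, and it satisfies Eq.~\eqref{eq:reg} for $g-e$ with $\epsilon=\cO(1)$. Summing the functions $e$ over the symbols gives $E$ of the form in Eq.~\eqref{eq:E}, with $\|b\|_2\lesssim T$ and $\|d\|_\infty\le T^{3/2}$, such that $F-E$ is $(T,\cO(1))$-regular. By Theorem~\ref{thm:reg}(c), $R(F,\cO(1))\le T$. \qed

\section{Applications}\label{sec:app}

\subsection{Entropies, coverage, and distances}
\begin{corollary}\label{cor:table}
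For $\epsilon$ below a sufficiently small constant, the bounds in Table~\ref{tab:main} hold for $Q$ and $\Qd$. The first three rows also hold for $\Qp$, except that $\Qp(P_{1/2},\epsilon)=\Theta(\sqrt n/\epsilon)$. The constants may depend on $\alpha$.
\end{corollary}
\begin{proof}
For the upper bounds in the first three rows, take $q_i=1/n$ in Definition~\ref{def:reg} and choose $G$ as follows.
\begin{itemize}[leftmargin=*]
\item For entropy, let $G=-p\log(p+s)$ with $s=\epsilon/n$. Then $|G'|\lesssim\sqrt p\log(1/s)$ and $|G''|\lesssim\log(1/s)$.
\item For $P_\alpha$, let $G=(p+s)^\alpha-s^\alpha$ with $s^\alpha=\epsilon/n$. Then $|G'|\lesssim\sqrt p(p+s)^{\alpha-1}$ and $|G''|\lesssim s^{\alpha-1}$.
\item For coverage, let $G=g$. Then $|G'|\lesssim\sqrt p$ and $|G''|\lesssim1$.
\end{itemize}
In each case $|g-G|\lesssim\epsilon/n$, and Eq.~\eqref{eq:reg} holds, up to constants, for $T$ of the stated order.

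By Eq.~\eqref{eq:lip}, every model needs $\Omega((\max F-\min F)/\epsilon)$ queries. This gives the terms $1/\epsilon$ and $n^{1-\alpha}/\epsilon$. For the other terms, let $f$ be the common summand. Apply Theorem~\ref{thm:reg}(b) and Lemma~\ref{lem:normal} at a symbol with $q_i\le1/n$. For $T=\tO(Q)$ there is a polynomial $P(x)=cx^2$ such that, for all $s\in(0,1]$,
\begin{align}\label{eq:test}
\max_{0\le x\le\sqrt s}|f(x^2)-P(x)|\lesssim\epsilon\,(1/n+s)(1+T^2s).
\end{align}
For pure-state access, Section~\ref{sec:pure} gives the same bound with a cubic $P$, because $T^{3/2}x^3(1-e^{-Tx^2})\le T^2x^4$. For entropy and coverage at $s=1/n$, the left side is $\Omega(1/n)$ for every cubic $P$, so $T^2\gtrsim n/\epsilon$. For $P_\alpha$ it is $\Omega(s^\alpha)$ by scaling, unless $\alpha=1/2$ and cubics are allowed. Choosing $s^\alpha=C\epsilon/n$ with a large constant $C$ gives $T^2\gtrsim1/s$. In the exceptional case, $P_{1/2}/\sqrt n$ is the overlap of $U\ket\zero$ with the uniform superposition.

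For total variation distance, the plug-in error is $\cO(\sqrt{n/N})$. When both distributions are uniform, the two empirical distributions have expected distance $\Omega(\min(1,\sqrt{n/N}))$. By Pinsker's inequality, the plug-in estimator of the Jensen--Shannon divergence then has bias $\Omega(\min(1,n/N))$. Theorem~\ref{thm:main} gives the fourth row and the lower bound in the fifth. The upper bound in the fifth follows by writing the divergence as a combination of three entropies.
\end{proof}

Since $P_\alpha\ge1$ for $\alpha<1$, the upper bound in the second row also applies to R\'enyi entropy, where it improves the bound $\tO(n^{1/(2\alpha)}/\epsilon^{1+1/(2\alpha)})$ of~\cite{WZL}. The case $\alpha=1/2$ shows that the first kind of term in Eq.~\eqref{eq:E} separates pure-state from purified access. So does the second. For $f(p)=(Mp)^{3/2}e^{-Mp}$, $n\ge M^3$, and a suitable constant error, $\tO(M)$ pure-state queries suffice, while Eq.~\eqref{eq:test} with $s=C/M^3$ gives $Q=\widetilde\Omega(M^{3/2})$.

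\subsection{More discussion of the $\epsilon$ dependence}\label{sec:eps}
Theorem~6 of~\cite{SJ} states a lower bound of $\Omega(\sqrt n/\epsilon)$ for Shannon entropy, which contradicts Corollary~\ref{cor:table}. Its proof encodes each of $n$ frequencies as the Hamming weight of a string of length $\Theta(1/\epsilon)$. It then multiplies the $\sqrt n$ lower bound at constant error by the $\Omega(1/\epsilon)$ cost of computing an arbitrary Hamming weight. However, the weights in that construction have constant average, and a weight of size $\cO(1)$ can be found with $\cO(1/\sqrt\epsilon)$ queries. The composition step therefore does not apply as stated. Using $1/\sqrt\epsilon$ for the inner cost gives $\sqrt{n/\epsilon}$, which agrees with our bound.

\appendix[Other proofs]

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
By uniform continuity there is a length $S$ such that, for every $\p$, strings of $S$ independent samples satisfy $|F(\hat\p)-F(\p)|\le\epsilon$ with probability $0.99$. We simulate queries to such strings. Keep one register for each position, initially $\ket\zero$. To query position $s$, apply $U$ to register $s$, add its label to the answer, and apply $U^\dagger$. This takes two queries, also for a superposition of positions. Conjugating by $U^{\otimes S}$ shows that it is equivalent to keeping every register in the state $U\ket\zero$ and reading the labels, that is, to querying a string of independent samples. Run the discrete algorithm on this simulation, and take the median of constantly many runs.
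\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We may assume $T\ge100$. Let $\rho=\|\sqrt\p-\sqrt{\p'}\|_2$. The two inputs have pure-state oracles at distance $\cO(\rho)$, and their sample distributions are at total variation distance $\cO(\sqrt N\rho)$. If $\rho\le c/T$ for a small constant $c$, the output distributions of the estimator are therefore close, and $|F(\p)-F(\p')|\lesssim1$. Chaining along great circles proves Eq.~\eqref{eq:lip}.

Call a function \emph{stable} if it changes by $\cO(1+T\rho)$ when its argument moves by $\rho$. The difference $f_i(y)-f_1(y)$ is a difference of two values of $F$, with the remaining mass $\mathbf1-y$ on a third symbol. It is thus stable in the angles of $y$, and it suffices to treat $f=f_1$. For $x+y+z=\mathbf1$, write $F(x,y,z)$ for the value of $F$ when these are the probabilities of the first three symbols. Then
\[
\Phi(x,y):=f(x)+f(y)-f(x+y)=F(x,y,z)-F(x+y,0,z)+f_1(y)-f_2(y)
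\]
is stable in $(\sqrt x,\sqrt y,\sqrt z)$, because merging symbols does not increase Hellinger distance. In particular $|\Phi|\lesssim T$.

Fix $l$ and let $\varphi(s)=f(se_l)$, so that $\varphi(1)=0$. We have $2\varphi(s)=\varphi(2s)+\cO(T)$ for $s\le1/2$, and $\varphi(s)=-\varphi(1-s)+\cO(T)$. Hence $\max|\varphi|\le\frac12\max|\varphi|+\cO(T)$, and so $|\varphi|\lesssim T$.

Let $x'=x+te_l$ with $t>0$, where the angles of $x$ and $x'$ differ by at most $1/T$. Then $t\le1/T$. If $x_l\le1/2$, then for every $s\in[1/8,1/4]$,
\[
f(x')-f(x)-\big(\varphi(s+t)-\varphi(s)\big)=\Phi(x',se_l)-\Phi(x,(s+t)e_l)=\cO(1).
\]
Average over $s=1/8,\,1/8+t,\dots$ in this interval. The increments of $\varphi$ telescope, and their average is $\cO(tT)=\cO(1)$. Thus $|f(x')-f(x)|\lesssim1$. The case $x_l>1/2$ reduces to this one through $f(x)=\Phi(x,\mathbf1-x)+f(\mathbf1)-f(\mathbf1-x)$. Chaining one coordinate at a time finishes the proof.
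\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Since $F=0$ when all mass is on the slack symbol, $|F|\lesssim T$. Discarding the terms of either sign gives $\sum_i|f_i(p_i)|\lesssim T$, and Lemma~\ref{lem:knap} gives the first bound.

For the second, evenness lets us restrict to $[0,\pi/2]^k$. Let an option be a pair $\vt,\vt'$ at distance at most $1/T$, with cost $|\sin\vt|^2+|\sin\vt'|^2$ and value $y^2$, where $y=|g_i(\vt)-g_i(\vt')|$. A single option has value $\cO(1)$ by Eq.~\eqref{eq:lip}. Consider a selection of cost at most $1/2$ with all $y_i>0$, and put $t_i=y_i/\|y\|_2$. Cut the $i$th segment into $\lceil1/t_i\rceil$ equal pieces. Along one of them, suitably oriented, $g_i$ increases by at least $y_it_i/2$, and its length is at most $t_i/T$.

The starting points and the endpoints of these pieces form two inputs with slack mass at least $1/2$. Their amplitude vectors are at distance $\cO(1/T)$, and their values of $F$ differ by at least $\|y\|_2/2$. So $\|y\|_2\lesssim1$. Lemma~\ref{lem:knap} now proves the second bound when $|\vt-\vt'|\le1/T$. The general case follows by chaining, since $w_i\le w_i(\vt)+w_i(\vt')$ on the segment from $\vt$ to $\vt'$.
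\end{proof}

\end{document}
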